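# MGG: Sublinear Exact Beam Search for Point-to-Hyperplane Distances in Fixed Dimension and Bounded Precision

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Point-to-hyperplane nearest neighbor search (P2HNNS) is usually solved by hashing, quantization or trees. Graph search, a leading method for point queries, has been argued to be unsuitable for it. In this paper, we show that graph search can solve P2HNNS exactly and in sublinear time. Fix the dimension $d$ and take any $n$ integer points with $O(\log n)$-bit coordinates. There is a directed graph on these points, with $O(n)$ edges, on which one run of ordinary beam search finds the nearest point to every hyperplane in time $O(n^{1-1/(2d+4)}\log^4 n)$. A denser graph needs only $O(n^{1-1/(d+3)}\log^4 n)$ distance computations. The search uses a wide beam, breaks ties lexicographically, and may start at all but $o(n)$ vertices. We also show that, already in the plane, $\Omega(n)$ distance computations can be necessary if the beam has width one, if every start vertex must work, or if coordinates may have $\Theta(n)$ bits.

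## 1 INTRODUCTION

*Point-to-hyperplane Nearest Neighbor Search* (P2HNNS) arises in active learning and other margin-based tasks [9, 11]. Given a dataset $\mathcal D\subset\mathbb R^d$ of $n$ points and a hyperplane $H$ with unit normal $q$ and offset $b$, the task is to find

$$x_{\min}=\arg\min_{x\in\mathcal D}s_H(x),\qquad s_H(x)=|\langle x,q\rangle-b|. \tag{1}$$

When proposing MQH, Lu, Ishikawa and Xiao [14, Sec. 2.2] considered graph search for this problem and set it aside. Their informal reason was that a hyperplane meets many Voronoi cells, while one greedy walk heads for a single cell. This leaves a natural question: *does every dataset have a graph on which one run of standard beam search answers all hyperplane queries in sublinear time?*

The difficulty is that beam search learns about $H$ only by comparing distances, and always expands the closest available vertex. If $H$ passes through a dense cluster, the whole cluster may precede all the neighbors of a true answer that lies elsewhere. The cluster then traps the search.

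We answer the question positively for fixed dimension and bounded precision, using two observations. First, a path can be completed only after its farthest vertex has been expanded. A race between suitable paths therefore identifies, approximately, the $t$ points closest to $H$. These races can be run one after another for decreasing $t$. Second, the true answer can slip out of these approximate sets only through a small set of exceptions. With bounded precision, the exceptions have to be inspected at only a few values of $t$.

Our contributions are as follows.

(1) In Sec. 3 and Sec. 4, we develop these observations into the **M**ulti-level **G**ate **G**raph (MGG). Its vertices are exactly the data points, with no copies or auxiliary points.

(2) In Sec. 5, we prove the guarantee for fixed $d$ and $\ell$-bit integer coordinates, where $\ell\ge\log_2 n$. If $k\le n$ is at least a constant times $(\ell n^{d+2})^{1/(d+3)}$, beam search on MGG finds the exact top-$k$ points of every hyperplane with $O(k\ell^2\log n)$ distance computations. This is within a factor $O(\ell^2\log n)$ of the output size. The two bounds in the abstract follow.

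(3) In Sec. 6, we prove three linear lower bounds in the plane. They show in which senses the objection of [14] is correct, and they hold for every approximation ratio.

These results concern the power of the search procedure. MGG is not a similarity graph, its constants grow quickly with $d$, and we make no claim about practical performance.

**Table 1: Some notations**

| Notation | Explanation |
|---|---|
| $\ell$ | Coordinates are integers in $[-2^\ell,2^\ell]$, and $\ell\ge\log_2 n$ |
| $k,\ r$ | The number of returned points, and $r=n/k$ |
| $B$ | The beam width |
| $T_H(t)$ | The $t$ points closest to $H$ |
| $p$ | The number of paths in a gate, $p=\Theta(\log n)$ |
| $W$ | The step between levels, $W=3pk$ |
| $D$ | The lifted dimension $\binom{d+2}{2}$ |

Throughout, $d\ge2$ is fixed, $n\ge 2$, and implied constants depend only on $d$.

## 2 RELATED WORK

### 2.1 P2HNNS and Beam Search

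A query $H$ orders $\mathcal D$ by $s_H$. Ties are broken by the lexicographic order of the coordinates, which amounts to breaking them by vertex number after sorting the data. For $0\le t\le n$, the set $T_H(t)$ of the first $t$ points is called a *prefix*.

We use the usual beam search [15], written as in [3] as a search order together with a stopping rule. A vertex is *waiting* if it has been seen but not expanded.

> **Algorithm 1: Beam Search**
>
> **Input:** a directed graph on $\mathcal D$, a start vertex, a width $B$, a query $H$.
> 1. Mark the start vertex as seen.
> 2. Let $v$ be the first waiting vertex in the order of $H$. If there is none, or if at least $B$ seen vertices precede $v$, return the first $k$ seen vertices.
> 3. Expand $v$ by marking its out-neighbors as seen, and go to step 2.

The *cost* of a run is the number of seen vertices, which equals the number of distance computations.

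### 2.2 Existing Solutions and Related Ideas

P2HNNS has been solved by hyperplane hashing [4, 9, 11] and by hashing quantization residuals [14]. In fixed dimension, partition trees give query time $O(n^{1-1/d+\epsilon})$ with near-linear space [1, 16]. That exponent is better than ours, but those structures compute directly with the coefficients of $H$, which Algorithm 1 cannot do.

The theory of graph search concerns point queries. It covers random data [13, 19], approximate search in doubling metrics [10], and navigable graphs [3, 5]. We know of no earlier sublinear worst-case guarantee for graph search with hyperplane queries.

The closest work in spirit is by Kane, Lovett, Moran and Zhang [12]. They classify points using labels and comparisons of distances to a hyperplane, and bit complexity governs their bounds as well. Their learner may choose its comparisons freely, whereas ours are dictated by a fixed graph. Our gates use the series-parallel amplification of Moore and Shannon [18]. Charging outliers to a decrease in volume is an idea of Dunagan and Vempala [6]. Our cells come from polynomial partitioning [7], used as in [2].

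## 3 APPROXIMATE PREFIXES

In this section, we prepare the tools needed for MGG. We begin by counting prefixes.

**Lemma 1.** *(a) For each $H$, some polynomial of degree at most two takes distinct values on $\mathcal D$ and induces the order of $H$. (b) On any $m\ge1$ points of $\mathcal D$, the prefixes have $O(m^{d+1})$ distinct traces.*

*Proof.* For (a), take $s_H^2+\epsilon\lambda$, where the linear function $\lambda$ induces the lexicographic order on $\mathcal D$ and $\epsilon>0$ is small.

For (b), a nonempty prefix consists of $\{s_H<\rho\}$ and a lexicographic initial segment of $\{s_H=\rho\}$, for some $\rho\ge0$. If $\rho>0$, rescale $(q,b)$ so that $\rho=1$. The traces of both sets are determined by the face containing $(q,b)$ in the arrangement of the $2m$ hyperplanes $\langle x,q\rangle-b=\pm1$ in $\mathbb R^{d+1}$.

A face lying on $i$ hyperplanes gives at most $i+1$ traces. There are $O(m^{d+1})$ faces, and each hyperplane contains $O(m^d)$ of them, so the total is $O(m^{d+1})$. For $\rho=0$, argue in the same way with the hyperplanes $\langle x,q\rangle-b=0$. □

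Let $p=\lceil C_0\log n\rceil$ for a large constant $C_0$, and let $W=3pk$. We assume $p\le 2k$, as the hypothesis of Theorem 1 will ensure. The next lemma tests whether a set is nearly contained in a prefix, while avoiding a set $U$ of points already in use.

**Lemma 2.** *Let $S,U\subseteq\mathcal D$ with $|S|\ge W$ and $|U|\le pk$. There are disjoint nonempty sets $P_1,\dots,P_p\subseteq S\setminus U$, of total size at most $pr$, such that for every prefix $T$:*

*(a) if $|S\setminus T|\le k$, then some $P_i$ is contained in $T$;*

*(b) if some $P_i$ is contained in $T$, then $|S\setminus T|<W$.*

*Proof.* Independently for each point of $S\setminus U$, choose color $i$ with probability $1/(2k)$ for each $i\le p$, and no color otherwise. Let $P_i$ be the points of color $i$. By the Chernoff bound, their total size exceeds $pr$ with probability at most $e^{-p/6}$.

If $|S\setminus T|\le k$, the number of colored points outside $T$ has mean at most $p/2$. It is less than $p$ except with probability $e^{-p/6}$, and then some color does not occur outside $T$.

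If $|S\setminus T|\ge W$, at least $2pk$ points of $S\setminus U$ lie outside $T$. Some color misses all of them with probability at most $pe^{-p}$.

A union bound over the $O(n^{d+1})$ prefixes gives (a) and (b). Taking $T=\emptyset$ in (b) shows that each $P_i$ is nonempty. □

Next, we attach a geometric shape to each subset of $\mathcal D$. From here through Sec. 5, we identify a data point with the vector in $\mathbb Z^D$ of its monomials of degree at most two, including the constant $1$. Polynomials of degree at most two become linear functionals on $\mathbb R^D$.

A *frame* is a possibly empty tuple $V=(v_1,\dots,v_a)$ of linearly independent lifted data points. Let
$$\operatorname{Box}(V)=\Big\{\sum_i c_iv_i:|c_i|\le1\Big\},$$
and let $\operatorname{vol}(V)$ be the square root of the Gram determinant of $V$. The empty frame has box $\{0\}$ and volume $1$. By integrality, $1\le\operatorname{vol}(V)\le(\sqrt D\,4^\ell)^D$.

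By Cramer's rule, any $A\subseteq\mathcal D$ lies in the box of a maximum-volume basis of its span chosen from $A$.

Put $\Lambda=5+D\log_2(\sqrt D\,4^\ell)$ and $\varphi(V)=\Lambda a+\log_2\operatorname{vol}(V)$. For $S\subseteq\mathcal D$, define

$$\Psi(S)=\min_V\Big\{\varphi(V)+\frac{|S\setminus \operatorname{Box}(V)|}{4W}\Big\}. \tag{2}$$

Fix a minimizing frame and call its box $R(S)$. With $\Psi_{\max}=(D+1)\Lambda=O(\ell)$, the definition gives

$$0\le\Psi(S)\le\Psi_{\max},\qquad |S\setminus R(S)|\le4W\Psi_{\max},\qquad \Psi(S)\le\Psi(S')+\frac{|S\setminus S'|}{4W}. \tag{3}$$

We also need the part of the symmetric hull of $S$ that survives any $4W$ deletions:

$$K(S)=\bigcap_{X\subseteq\mathcal D,\ |X|\le4W}\operatorname{conv}\big(\{0\}\cup\pm(S\setminus X)\big).$$

The following lemma says that the shape cannot collapse while $\Psi$ stays nearly constant, however many points are removed. Let $\Gamma=16D\cdot D!$.

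**Lemma 3.** *If $|S'\setminus S|\le4W$ and $\Psi(S')\ge\Psi(S)-2$, then $R(S)\subseteq\Gamma K(S')$.*

*Proof.* Let $V$ be the frame of $R(S)$. We may assume that its length $a$ is positive. Fix $X$ with $|X|\le4W$, put $A=(R(S)\cap S')\setminus X$, and let $V'$ be a maximum-volume basis chosen from $A$. Since $A\subseteq\operatorname{Box}(V')$ and $|S'\setminus A|\le|S\setminus R(S)|+8W$,

$$\Psi(S)-2\le\Psi(S')\le\varphi(V')+\Psi(S)-\varphi(V)+2.$$

Hence $\varphi(V')\ge\varphi(V)-4$.

The vectors of $V'$ lie in $\operatorname{Box}(V)$, so there are at most $a$ of them. If there were fewer, the choice of $\Lambda$ would give $\varphi(V')\le\varphi(V)-5$. Thus $V'=VM$ for an $a\times a$ matrix $M$ with entries in $[-1,1]$ and $|\det M|\ge1/16$. The entries of $M^{-1}$ have absolute value at most $16(a-1)!$. Therefore

$$R(S)\subseteq16a^2(a-1)!\,\operatorname{conv}(\pm V')\subseteq\Gamma\operatorname{conv}(\pm(S'\setminus X)).$$

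Intersecting over $X$ proves the lemma. □

Finally, we group the points into cells. A set *splits* a cell if it contains some but not all of the cell's points.

**Lemma 4.** *Any subset of $\mathcal D$ can be partitioned into $O(r^d)$ cells of size at most $k$ such that, for every polynomial $Q$ of degree at most two, the cells split by $\{Q\ge0\}$ have total size at most $\sigma=O(k)$.*

*Proof.* We work in the original space $\mathbb R^d$ and use polynomial partitioning [7] in the form given in [2]. For any set of at most $n$ points and any $r\ge1$, there is a nonzero polynomial $g$ of degree at most $\delta=O(r)$ such that each connected component of $\{g\ne0\}$ contains at most $n/r^d$ points. There are $O(r^d)$ components, and the zero set of a nonzero polynomial of degree at most two meets $O(r^{d-1})$ of them.

Each of the finitely many sets $\mathcal D\cap\{Q\ge0\}$ can be defined by a $Q$ that vanishes at no data point. Perturb the points so that none of these signs changes and no nonzero polynomial of degree at most $\delta$ vanishes at $\binom{\delta+d}{d}$ of them.

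Partition the perturbed points by components, and make singletons of the $O(r^d)$ points on $\{g=0\}$. A split cell lies in a component where $Q$ takes both signs and hence has a zero. The split cells therefore have total size $O(r^{d-1})\cdot n/r^d=O(k)$. □

## 4 THE MULTI-LEVEL GATE GRAPH

We now build MGG. Assume that $n\ge4W$ and that $k\ge C\ell r^{d+2}$ for a large constant $C$.

**Levels.** Let $t_j=n-jW$ and $J=\lfloor n/W\rfloor-3$, so that $W\le t_{J+2}<2W$. For $1\le j\le J$, let $\mathcal S_j$ be a maximal family of prefixes of size $t_j$ whose pairwise symmetric differences exceed $k$. Every prefix of size $t_j$ is within symmetric difference $k$ of a member of $\mathcal S_j$. Put $\mathcal S_0=\{\mathcal D\}$.

We use the packing lemma [8; 17, Lemma 5.14]. If a set system on $n$ points has $O(m^\nu)$ traces on every $m$ points, any subfamily with pairwise symmetric differences greater than $k$ has $O((n/k)^\nu)$ members. Sets from different levels differ by at least $W>k$ points. Hence Lemma 1 gives $\sum_j|\mathcal S_j|=O(r^{d+1})$.

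**Gates.** Choose any point as the entry vertex $v_0$. For every $j\ge1$, every $S\in\mathcal S_j$ and every integer *counter* $c\in[0,\Psi_{\max}]$, create a gate $(S,c)$. It consists of the $p$ sets of Lemma 2, each arranged as a directed path from a *head* to a *tail*.

We create the gates one at a time, taking $U$ to be $v_0$ together with all earlier gates. Call $v_0$ and the gate vertices the *routing vertices*. Their number is $O(\ell pr^{d+2})$, which is at most $pk$ when $C$ is large. So Lemma 2 applies at every step.

**Cells and hubs.** Partition the remaining points by Lemma 4. One point of each cell, chosen in Lemma 5, will be its *hub*.

For $S\in\bigcup_j\mathcal S_j$, let $N(S)$ consist of the points $y\in(\mathcal D\setminus S)\cap\Gamma K(S)$ for which $y+\frac12K(S)$ contains at most $W$ points of $\mathcal D\setminus S$. Put $\eta=1/(4\Gamma)$. A cell with hub $y$ is *exceptional for $S$* if one of the following holds:

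- (E1) $y\in(S\setminus R(S))\cup N(S)$;
- (E2) $y\in R(S)$, and the cell is not contained in $y+\eta R(S)$.

**Lemma 5.** *The hubs can be chosen so that, for every $S\in\bigcup_j\mathcal S_j$, the exceptional cells have total size $O(\ell W)$.*

*Proof.* By the standard volume argument in its span, $\Gamma K(S)$ is covered by $(8\Gamma+1)^D$ translates of $\frac14K(S)$. A translate containing some $y\in N(S)$ lies in $y+\frac12K(S)$, so it contains at most $W$ points of $N(S)$. With (3), the set in (E1) has at most
$$\mu=4W\Psi_{\max}+(8\Gamma+1)^DW=O(\ell W)$$
points.

Choose the hubs independently and uniformly in their cells. The total size of the cells satisfying (E1) is a sum of independent variables in $[0,k]$, with mean at most $\mu$. It exceeds $2\mu$ with probability at most $e^{-\mu/(3k)}\le e^{-p}$. By a union bound, some choice works for all $S$.

For (E2), extend the frame of $R(S)$, of length $a$, to a basis of $\mathbb R^D$ with coordinate functionals $c_1,\dots,c_D$. The hub has $|c_i(y)|\le1$ for $i\le a$ and $c_i(y)=0$ for $i>a$. Some point $x$ of the cell has either $|c_i(x)-c_i(y)|>\eta$ with $i\le a$, or $c_i(x)\ne0$ with $i>a$.

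In the first case, the cell is split by $\{c_i\ge\theta\}$ for some $\theta\in\eta\mathbb Z\cap[-2,2]$. In the second, it is split by one of $\{\pm c_i\ge0\}$. These are $O(1)$ sets of the form in Lemma 4, so such cells have total size $O(k)$. □

**Edges.** Besides the path edges, MGG has the following edges.

1. Each hub points to the other points of its cell. Each non-routing vertex points to $v_0$.
2. The entry $v_0$ points to all points of the cells exceptional for $\mathcal D$. It also points to the heads of all level-1 gates with counter $\lfloor\Psi(\mathcal D)\rfloor$.
3. In a gate $(S,c)$ of level $j<J$, each tail points to the heads of all level-$(j+1)$ gates with counter $\min\{c,\lfloor\Psi(S)\rfloor\}$. If $\lfloor\Psi(S)\rfloor<c$, we call the gate *releasing*, and its tails also point to the hubs of the cells exceptional for $S$.
4. Each tail of level $J$ points to all hubs and all other routing vertices.

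Fix a query $H$ and write $T_j=T_H(t_j)$. Run Algorithm 1 with $B=\infty$, starting from $v_0$ or from a non-routing vertex. Before $v_0$ is expanded, nothing is seen outside $v_0$ and the cell of the start vertex.

Stage 1 begins after the expansion of $v_0$. Stage $j$ ends, and stage $j+1$ begins, with the first expansion of a level-$j$ tail.

**Lemma 6.** *For $1\le j\le J$, the following hold.*

*(a) Every routing vertex expanded in stage $j$ belongs to level $j$.*

*(b) The gate $(S_j,c)$ whose tail ends the stage satisfies $|S_j\setminus T_j|=|T_j\setminus S_j|<W$.*

*(c) At the end of the stage, the only waiting vertices in $T_{j+1}$ are those first seen from that tail.*

*Proof.* We use induction on $j$. When stage $j$ begins, the heads of all level-$j$ gates with one particular counter are waiting. No other vertex of level $j$ or later has been seen. By (c) for the preceding stage, all waiting routing vertices of earlier levels lie outside $T_j$. For $j=1$ there are no such vertices.

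Some $S\in\mathcal S_j$ has $|S\setminus T_j|\le k$. By Lemma 2(a), one of the available paths lies entirely in $T_j$. Until the stage ends, a vertex of this path is waiting. Thus only vertices of $T_j$ are expanded, which proves (a).

The path $P$ completed first has been expanded from head to tail during this stage, so $P\subseteq T_j$. Lemma 2(b) and $|S_j|=|T_j|$ give (b).

Let $v$ be the vertex of $P$ that comes last in the order of $H$. Since $|S_j\setminus T_{j+1}|\ge W$, Lemma 2(b) shows that $v\notin T_{j+1}$. When $v$ is chosen for expansion, every other waiting vertex comes after $v$, and so lies outside $T_{j+1}$. The remaining vertices of $P$ precede $v$, and non-tail vertices have only their path edge. The rest of $P$ is therefore expanded consecutively, which proves (c). □

**A toy example.** Put half the points densely on a short segment $Y$ and the other half sparsely on a long parallel segment $X$. Let the query line cross $Y$ and pass through a point $x$ of $X$. Then all of $Y$ precedes the neighbors of $x$, so a search that explores $Y$ first never returns to them. MGG works from the far end of the order. While $t_j>n/2$, its gates narrow down an interval of $X$ around $x$. When few points of $X$ remain, the box in (2) collapses onto $Y$ and $\Psi$ falls. The cells around $x$ are released during this transition, while their hubs can still be expanded.

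## 5 DISCUSSION

### 5.1 The Guarantee on Query Results

We can now prove the main result.

**Theorem 1.** *For each $d\ge2$ there is a constant $C$ with the following property. Let $\mathcal D\subset\mathbb Z^d$ have $n\ge2$ points with coordinates in $[-2^\ell,2^\ell]$, where $\ell\ge\log_2n$. Let $k\le n$ be an integer with $k^{d+3}\ge C\ell n^{d+2}$, and put $r=n/k$.*

*Then there are a directed graph on $\mathcal D$ with $O(n+\ell^2r^{2d+3}\log^2n)$ edges, a start vertex $v_0$, and a width $B=O(k\ell^2\log n)$ such that, for every hyperplane $H$, Algorithm 1 with lexicographic tie-breaking returns $T_H(k)$ at cost $O(k\ell^2\log n)$. The same holds from all but $O(\ell r^{d+2}\log n)$ start vertices.*

*Proof.* If $n<4W$, join one vertex to all others in both directions and take $B=n$. Otherwise use MGG, starting at $v_0$ or at any non-routing vertex.

*The descent.* Consider the run of Lemma 6, and put $S_0=\mathcal D$. Call $0$ a *checkpoint*, and also each $1\le j<J$ for which the gate ending stage $j$ is releasing. The counter decreases at every checkpoint after $0$, so there are $O(\ell)$ checkpoints.

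Before the last expansion of stage $J$, every seen vertex is a routing vertex, lies in the start cell, or lies in a cell exceptional for $S_j$ at some checkpoint $j$. By Lemma 5, there are $O(\ell^2W)$ such vertices. Choose $B=O(\ell^2W)$ larger than this bound and than $2W$. Then the stopping rule does not apply during the stages, and Lemma 6 describes the run with width $B$ as well.

*Correctness.* Let $x\in T_H(k)$, and suppose that $x$ is never seen. By edge rule 4, $x$ is not a routing vertex. Let $y$ be the hub of its cell. Then $y$ is never expanded. We show that every checkpoint $i$ satisfies

$$y\in R(S_i),\qquad x-y\in\eta R(S_i). \tag{4}$$

By edge rule 2, the cell is not exceptional for $S_0=\mathcal D$. This gives (4) for $i=0$.

Suppose (4) holds at $i$. Let $j$ be the next checkpoint, or $j=J$ if there is none. By Lemma 6(b) and the nesting of prefixes,
$$|S_j\setminus S_i|<2W,\qquad |S_{j-1}\setminus S_j|<3W.$$
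The counter passed on by each of the levels $i,\dots,j-1$ is $\lfloor\Psi(S_i)\rfloor$. Hence $\Psi(S_{j-1})>\Psi(S_i)-1$, and (3) gives $\Psi(S_j)>\Psi(S_i)-2$. Write $K=K(S_j)$. Lemma 3 and (4) yield

$$y\in\Gamma K,\qquad x-y\in\tfrac14K. \tag{5}$$

By Lemma 1(a), a linear functional $F$ on $\mathbb R^D$ induces the order of $H$. Using the constant coordinate, we may assume $F(x)=0$. Let $L$ be the largest value of $F$ on $T_{j+2}$. It is positive because $t_{j+2}>k$.

The set $X=(S_j\setminus T_{j+2})\cup T_H(k)$ has at most $3W+k\le4W$ points, and $0<F\le L$ on $S_j\setminus X$. Therefore $|F|\le L$ on $K$. By (5), $F\le\frac34L$ on $y+\frac12K$, so

$$\mathcal D\cap\big(y+\tfrac12K\big)\subseteq T_{j+2}. \tag{6}$$

In particular, $y\in T_{j+2}$.

Suppose first that $j<J$. If the cell were exceptional for $S_j$, then $y$ would be seen by the end of stage $j$. By Lemma 6(c), it would be expanded by the end of stage $j+1$. So the cell is not exceptional.

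By (6) and Lemma 6(b), fewer than $W$ points of $\mathcal D\setminus S_j$ lie in $y+\frac12K$. Since $y\in\Gamma K$ and $y\notin N(S_j)$, we must have $y\in S_j$. The failure of (E1) now gives $y\in R(S_j)$, and the failure of (E2) gives (4) at $j$.

The induction therefore reaches $j=J$. Then $y$ is seen by edge rule 4, and its rank is at most $t_{J+2}<B$. Algorithm 1 cannot stop while such a vertex is waiting. So $y$ is expanded, a contradiction.

*Cost.* After stage $J$, all hubs and routing vertices have been seen. If $B+\sigma\ge n$, the cost is trivially $O(B)$. Otherwise let $T=T_H(B+\sigma)$. By Lemmas 1(a) and 4, the cells split by $T$ have total size at most $\sigma$.

Suppose that, after stage $J$, the first waiting vertex lies outside $T$. Then every hub in $T$ has been expanded, so every point of $T$ outside the split cells has been seen. There are at least $B$ such points, and the search stops.

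Thus all hubs expanded after stage $J$ lie in $T$, and their cells have total size at most $B+2\sigma$. Adding the hubs, the routing vertices and the vertices seen earlier gives cost $O(B)$.

*Size.* The path edges and edge rules 1 and 2 contribute $O(n)$ edges. There are $O(\ell pr^{d+1})$ tails, each of out-degree $O(\ell pr^{d+2})$. Finally, the only excluded start vertices are the $O(\ell pr^{d+2})$ gate vertices. □

### 5.2 Complexity Analysis

We count an arithmetic operation as one step and keep the waiting vertices and the best $B$ seen vertices in heaps.

**Corollary 1.** *Fix $d\ge2$, and let the coordinates be $O(\log n)$-bit integers. From all but $o(n)$ start vertices, Algorithm 1 with a suitable width solves P2HNNS exactly for every hyperplane*

*(a) with $O(n^{1-1/(d+3)}\log^4n)$ distance computations on some graph, and*

*(b) in total time $O(n^{1-1/(2d+4)}\log^4n)$ on some graph with $O(n)$ edges.*

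*Proof.* We may assume that $n$ is large. For (a), take the least $k$ allowed by Theorem 1.

For (b), take $k=\lceil n^{1-1/(2d+4)}\rceil$, which satisfies the hypothesis of Theorem 1. Then $r^{2d+3}\le k$, so only $O(k\log^4n)=o(n)$ edges leave gate vertices. The number of other edges scanned is at most a constant times the number of seen vertices, which is $O(k\log^3n)$. The heaps take $O(\log n)$ time per seen vertex. □

Part (a) does not count the time spent scanning edges to vertices already seen. Both parts assert the existence of a graph, and we do not analyze the indexing time.

### 5.3 Other Queries

The proof uses hyperplanes only through Lemma 1. That lemma also holds for Euclidean point queries. The function $\|x-q\|^2$ is quadratic in $x$, and the equation $\|x\|^2-2\langle x,q\rangle+c=0$ is linear in $(q,c)\in\mathbb R^{d+1}$. A maximum inner product query has the same order as a distant hyperplane. Building MGG from the prefixes of all three query types therefore gives one graph that answers all of them exactly, with the same bounds.

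## 6 LOWER BOUNDS

Theorem 1 uses a beam wider than one, excludes some start vertices, and depends on the bit length. None of these conditions can be dropped. In every query below, exactly one data point lies on the query line. The bounds therefore also hold for $c$-approximate search with any finite $c$.

**Theorem 2.** *Consider line queries in the plane.*

*(a) Suppose no three data points are collinear. If Algorithm 1 with $B=1$ and a fixed start always finds the nearest point, then its cost is $n$.*

*(b) For even $n$, there are $n$ integer points in $[0,n^2]^2$ with the following property. If a graph and a width find the nearest point for every query from every start, then some run has cost at least $n/4$.*

*(c) For $1\le h\le n$, there are $n$ points with $O(h+\log n)$-bit integer coordinates with the following property. If a graph, a width and a start always find the nearest point, then some query has cost at least $h$.*

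*Proof.* (a) Let $x$ differ from the start $u$. Some line through $x$ that passes very close to $u$ ranks $x$ first and $u$ second. Unless $u$ points to $x$, the search stops after expanding $u$ and fails. Hence $u$ points to every other vertex.

(b) Let $h=n/2$, $Y=\{(0,a):1\le a\le h\}$ and $X=\{(1,4hi):1\le i\le h\}$. For a vertex $v$, let $Y(v)$ be the set of points of $Y$ reachable from $v$ by a path, possibly of length zero, whose vertices after $v$ lie in $Y$.

*Case 1: $|Y(v)|\ge B$ for some $v$.* Start at $v$, and query the line through the origin and $x_i=(1,4hi)$. Its order is $x_i$, then $Y$ by increasing $a$, then the rest of $X$.

As long as $x_i$ is unseen, only vertices of $Y$ are expanded after $v$. Indeed, if no vertex of $Y$ is waiting, then all of $Y(v)$ has been seen and the search stops. The $h$ runs therefore follow one common run until their targets are seen. All of them succeed, so the run whose target is seen last has cost at least $h$.

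*Case 2: $|Y(v)|<B$ for every $v$.* Fix a start $u_0$, and query the line through $(0,a)$ and $(1,0)$. Its answer is $(0,a)$. All of $Y$ precedes $X$, and the order on $X$ does not depend on $a$.

Let $u_1,u_2,\dots$ be the vertices of $X$ expanded after $u_0$. Just before $u_{j+1}$ is expanded, the seen points of $Y$ are exactly $Y(u_0)\cup\dots\cup Y(u_j)$. They have all been expanded, and there are fewer than $B$ of them. By induction, $u_{j+1}$ does not depend on $a$.

Taking the longest of these sequences, we see that the $h$ runs together see fewer than $2B$ points of $Y$. Correctness forces $B>h/2$. Every vertex is the answer to some query and is thus reachable from $u_0$. So each run sees at least $\min\{B,n\}\ge n/4$ vertices.

(c) Take $x_i=3^i(1,i)$ for $i\le h$ and $x_i=(0,h3^h+i)$ for $h<i\le n$. For $j\le h$, query the line through the origin with slope $j$. Up to a common factor, the distances are $3^i|i-j|$ for $i\le h$ and $h3^h+i$ for $i>h$. If $i<i'\le h$ and neither equals $j$, then
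$$|i-j|\le(1+i'-i)\,|i'-j|<3^{i'-i}|i'-j|.$$
The order is therefore $x_1,\dots,x_n$ with $x_j$ moved to the front. The $h$ runs follow one common run until their targets are seen, and the run whose target is seen last has cost at least $h$. □

## 7 CONCLUSION

In this paper, we have shown that one run of beam search can solve P2HNNS exactly and in sublinear time, for every dataset of fixed dimension with $O(\log n)$-bit integer coordinates and for every hyperplane. A linear number of edges suffices. A beam of width one, a guarantee for every start, or unbounded precision can each force linear cost. We have not determined the best exponent. In particular, it remains open whether beam search can reach the exponent $1-1/d$ of partition trees.
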